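\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\supp}{supp}

\title{No-slip Linearized Neural Networks:\\ Optimal Rates on Polytopes and Saturation at Curved Walls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a divergence-free shallow ReLU$^k$ network can also satisfy the no-slip condition exactly, without a penalty or a multiplier function, and how many neurons this costs. The answer depends on the shape of the wall. On a simple convex polytope, such as a cube of any dimension, it costs only a constant factor: no-slip Sobolev fields have an integral representation by no-slip features, and preassigned inner parameters give the optimal approximation rates. On a smooth planar domain with positively curved boundary, the best $H^1$ error with $n$ neurons is of exact order $n^{-1}$ for every $k\ge3$ and every smooth flow with non-exceptional wall shear. Training the inner parameters does not improve this order. On a smooth convex domain in three or more dimensions, every no-slip network is a polynomial. The positive results give conforming, pressure-robust neuron discretizations of the Stokes equations.
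\end{abstract}

\section{Introduction}

A viscous incompressible flow in a closed container $\Omega\subset\R^d$ obeys two constraints,
\[
\nabla\cdot u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
They act together. Since
\begin{equation}\label{eq:parts}
\int_\Omega\nabla q\cdot v=-\int_\Omega q\,\nabla\cdot v+\int_{\partial\Omega}q\,v\cdot\nn ,
\end{equation}
a divergence-free test field still responds to gradient forces if it leaks through the wall. Pressure robustness \cite{JLMNR} therefore concerns the boundary condition as well as the divergence. He, Liu and Tian \cite{HLT} built the first constraint into linearized ReLU$^k$ networks and proved optimal approximation rates. They impose the second by a penalty. We ask whether it can be built in too, and first recall how walls are treated elsewhere.

In \emph{finite element methods}, both constraints can be imposed exactly on polygons \cite{GN}. Replacing a curved wall by an inscribed polygon limits the accuracy, whatever the polynomial degree \cite{SB}.

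In \emph{neural network solvers}, boundary values are usually penalized \cite{MZ}, or the network is multiplied by a function that vanishes on the boundary \cite{LLF,SS}. Error bounds for the second approach are given in \cite{TFZZ}. The product is no longer a shallow network, and multiplying a velocity field in this way generally destroys incompressibility. Deep ReLU networks with zero boundary values are dense in $H^1_0$, as recalled in \cite[Theorem 2]{MZ}, because they reproduce finite element hat functions. This argument is unavailable for one hidden layer, where every kink runs from wall to wall.

For \emph{finite neuron spaces}, the scalar theory is due to Liu, Mao and Xu \cite{LMX}. Hu, Wang and Xu \cite{HWX} organize these spaces into de Rham complexes. They impose a normal trace numerically in one experiment and leave boundary-compatible spaces to future work. Yang and Shi \cite{YS} show that boundary geometry governs approximation under weighted coefficient constraints, which is a different problem. We know of no earlier approximation rate for shallow networks that themselves vanish on the boundary of a domain in dimension $d\ge2$, even for scalar functions.

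In this work, we study the best $H^s$ error $E_n(u)_s$ of divergence-free networks that have $n$ neurons and vanish on $\partial\Omega$. There are three regimes.
\begin{enumerate}
\item On a simple convex polytope, every divergence-free $u\in H^r\cap H^1_0$ satisfies
\[
E_n(u)_s\lesssim n^{-(r-s)/d}\|u\|_{H^r(\Omega)},\qquad 1\le r\le\tfrac{d+2k-1}{2},\quad 0\le s\le\min\{k-1,r\}.
\]
This is the rate of \cite{HLT}, up to and including the endpoint regularity (Theorem~\ref{thm:rates}).
\item On a smooth planar convex domain with positively curved boundary,
\[
E_n(u)_1\simeq n^{-1}\quad(k\ge3),\qquad E_n(u)_0\simeq n^{-3}\quad(k\ge6)
\]
for every smooth no-slip flow whose wall shear $\partial_\nn u$ lies outside an explicit finite-dimensional space (Theorem~\ref{thm:plane}). Without the boundary condition, the exponents grow linearly in $k$.
\item On a smooth convex domain with $d\ge3$, only polynomials are available (Theorem~\ref{thm:rigid}).
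\end{enumerate}
The upper bounds use inner parameters chosen independently of $u$. The negative results in the last two cases allow arbitrary parameters.

The main tool on polytopes is that every Sobolev potential obeying the boundary conditions is a combination of finitely many affine copies of unconstrained potentials (Theorem~\ref{thm:generation}). The combination is fixed and enforces the boundary conditions whatever is substituted into it. Substituting networks transfers the unconstrained theory.

Section~\ref{sec:prelim} recalls the scalar theory and constructs potentials with boundary conditions. Sections~\ref{sec:rep} and~\ref{sec:rates} prove the integral representation and the rates on polytopes. Section~\ref{sec:curved} treats curved walls, Section~\ref{sec:methods} applies the results to the Stokes equations, and Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

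\subsection{Linearized networks}

Throughout, $d\ge2$ and $k\ge2$ are integers and $\Omega$ is a bounded convex domain. We write $\sigma_k(t)=t_+^k$, $\tilde x=(x,1)$ and $r_*=\frac{d+2k-1}{2}$. For a finite set $\Theta\subset\mathbb S^d$, let
\[
L^k(\Theta)=\operatorname{span}\{\sigma_k(\theta\cdot\tilde x):\theta\in\Theta\}.
\]
A family of such sets is quasi-uniform if covering radius and separation are comparable.

\begin{theorem}[Theorems 2.2 and 2.3 of \cite{LMX}]\label{thm:LMX}
Let $B\subset\R^d$ be a ball.
\begin{enumerate}
\item[(i)] The map $\psi\mapsto\int_{\mathbb S^d}\sigma_k(\theta\cdot\tilde x)\psi(\theta)\,d\theta$ is bounded from $L^2(\mathbb S^d)$ onto $H^{r_*+1}(B)$.
\item[(ii)] If $\Theta$ is quasi-uniform with $n$ points, $\rho\le r_*+1$ and $0\le t\le\min\{k,\rho\}$, then
\[
\inf_{g_n\in L^k(\Theta)}\|g-g_n\|_{H^t(B)}\lesssim n^{-(\rho-t)/d}\|g\|_{H^\rho(B)}.
\]
\end{enumerate}
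\end{theorem}

Let $\dd$ be the exterior derivative and $*$ the Hodge star, and identify vector fields with $1$-forms. Then $u$ is divergence-free exactly when $*u$ is closed, and $\mathcal D=*\dd$ maps $(d-2)$-forms to divergence-free fields. The space of \cite{HLT} and its no-slip subspace are
\[
V^k(\Theta)=\{\mathcal D\mu:\text{ all components of $\mu$ lie in }L^k(\Theta)\},\qquad V^k_0(\Theta)=V^k(\Theta)\cap H^1_0(\Omega).
\]
Their elements have the form $\sum_{\theta\in\Theta}\sigma_{k-1}(\theta\cdot\tilde x)a_\theta$ with $a_\theta\in\R^d$. For $r\ge1$ we set
\[
X^r=\{u\in H^r(\Omega,\R^d)\cap H^1_0:\nabla\cdot u=0\},\qquad
E_n(u)_s=\inf_{\#\Theta\le n}\ \inf_{v\in V^k_0(\Theta)}\|u-v\|_{H^s(\Omega)}.
\]

\subsection{No-slip vector fields via exterior calculus and potentials}

\begin{lemma}[Proposition 4.1 of \cite{CM}]\label{lem:CM}
Let $U$ be a bounded convex domain, $\rho\ge0$ and $1\le j\le d$. Every closed $j$-form in $H^\rho(U)$ equals $\dd g$ for some $g\in H^{\rho+1}(U)$. If $j<d$, every closed $j$-form in $H^\rho(\R^d)$ supported in $\overline U$ equals $\dd g$ for some $g\in H^{\rho+1}(\R^d)$ supported in $\overline U$.
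\end{lemma}

Until the end of Section~\ref{sec:rates}, $\Omega=\{\ell_1>0,\dots,\ell_m>0\}$ is a convex polytope, with one affine function $\ell_i$ for each facet. We assume that it is \emph{simple}: the facets through any boundary point have linearly independent normals. Cubes, simplices and all convex polygons are simple. For $\rho\ge1$ define
\[
Y_j^\rho=Y^\rho_j(\Omega)=\{\mu\in H^\rho(\Omega,\Lambda^j):\text{ all components of $\mu$ and $\dd\mu$ lie in }H^1_0(\Omega)\}.
\]
This space is preserved by multiplication by smooth functions. For $\rho\ge2$ it is closed in $H^\rho$.

\begin{definition}[Wall operator]
A wall operator on $j$-forms is a finite sum $Tg=\sum_aM_a(g\circ A_a)$, with invertible affine maps $A_a$ of $\R^d$ and constant linear maps $M_a$ of $\Lambda^j$, such that all components of $Tg$ and $\dd Tg$ vanish on $\partial\Omega$ for every $g\in C^1(\R^d,\Lambda^j)$.
\end{definition}

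A wall operator maps networks to networks and multiplies the width by at most a constant. By density, it maps $H^\rho(\R^d,\Lambda^j)$ into $Y_j^\rho$ for $\rho\ge2$. To construct such operators, put $(c_0,c_2,c_3)=(1,-3,2)$, so that
\begin{equation}\label{eq:moments}
\textstyle\sum_t c_t=0,\qquad\sum_t t\,c_t=0,\qquad\frac12\sum_t t^2c_t=3 .
\end{equation}
Given $p_1,\dots,p_m\in\R^d$ and $\tau\in\{0,2,3\}^m$, set
\begin{equation}\label{eq:A}
A_\tau x=x+\sum_{i=1}^m\tau_i\ell_i(x)p_i,\qquad c_\tau=\prod_{i=1}^mc_{\tau_i}.
\end{equation}

\begin{lemma}\label{lem:wall}
If all $A_\tau$ are invertible, then $g\mapsto\sum_\tau c_\tau A_\tau^*g$ and $g\mapsto\sum_\tau c_\tau\,g\circ A_\tau$ are wall operators. Here $A^*$ is the pullback of forms, and composition acts componentwise.
\end{lemma}

\begin{proof}
Suppose $\ell_i(x)=0$. Then $A_\tau x$ does not depend on $\tau_i$. The derivative of $A_\tau$ depends on $\tau_i$ through the rank-one matrix $\tau_i\,p_i\otimes\nabla\ell_i$, so its minors are affine in $\tau_i$. Hence $A_\tau^*g(x)$ and $\dd A_\tau^*g(x)=A^*_\tau\dd g(x)$ are affine in $\tau_i$, and their weighted sums vanish by \eqref{eq:moments}. The second assertion is the case $j=0$ applied to each component.
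\end{proof}

In suitable affine coordinates centered at a boundary point, $\Omega$ is contained in $Q=(0,\infty)^q\times\R^{d-q}$ and agrees with $Q$ near $0$. Let $D_{i,\lambda}$ be the pullback by $x_i\mapsto\lambda x_i$. Lemma~\ref{lem:wall}, applied to $Q$ with $p_i=-e_i$, gives the wall operator
\[
T_Q=\prod_{i=1}^q\bigl(I-3D_{i,-1}+2D_{i,-2}\bigr).
\]
A variant of Hestenes' reflection method \cite{Hes} provides a right inverse. A bar denotes extension by zero.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $\rho\ge1$. There is a finite linear combination $E$ of pullbacks by invertible diagonal maps such that, for all $\mu\in Y_j^\rho(Q)$,
\[
E\bar\mu\in H^\rho(\R^d),\qquad T_QE\bar\mu=\mu\ \text{ on }Q,\qquad \dd E\bar\mu=E\,\overline{\dd\mu}.
\]
If $\rho\ge2$, then $\|E\bar\mu\|_{H^\rho(\R^d)}\lesssim\|\mu\|_{H^\rho(Q)}$.
\end{lemma}

\begin{proof}
Fix an integer $N>\rho$ and let $b(z)=3-2z$. Since $b(2^l)\le-5$ for $l\ge2$, there is a polynomial $\pi$ with
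\begin{equation}\label{eq:match}
1+b(2^l)\pi(2^l)=(-1)^l\pi(2^l),\qquad 2\le l\le N.
\end{equation}
Writing $S=D_{i,2}$, put $E_i=I+b(S)\pi(S)+D_{i,-1}\pi(S)$, and let $E=E_1\cdots E_q$. The $i$th factor of $T_Q$ is $I-b(S)D_{i,-1}$. Its product with $E_i$ is $I$ plus $D_{i,-1}$ times a polynomial in $S$. Thus $T_QE\bar\mu-\bar\mu$ vanishes on $Q$. The identity for $\dd E\bar\mu$ holds because $\mu\in H^1_0(Q)$.

It remains to prove the regularity. On a product of lines and half-lines, a function is in $H^\rho$ if and only if it is $H^\rho$ in each variable with values in $L^2$ of the others. Each $E_i$ acts on one variable and is bounded on $L^2$. It therefore suffices to show that $E_i\bar\mu$ is $H^\rho$ in $x_i$.

On a component containing $\dd x_i$, the operator $D_{i,\lambda}$ acts by $f\mapsto\lambda f(\lambda x_i)$. It multiplies $f^{(l-1)}(0)$ by $\lambda^l$. By \eqref{eq:match}, the one-sided derivatives of $E_i\bar f$ at $0$ agree up to order $N-1$ whenever $f\in H^N(\R_+)$ and $f(0)=0$. Consequently
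\[
f\longmapsto E_i\,\overline{f-f(0)e^{-x_i}}
\]
is bounded from $H^t(\R_+)$ to $H^t(\R)$ for $t=1$ and $t=N$, and by interpolation for $1\le t\le N$. The same holds for Hilbert-valued $f$.

Let $Q_i$ be $Q$ with its $i$th factor replaced by $\R$. We have shown that the components of $E_i\bar\mu$ containing $\dd x_i$ lie in $H^\rho(Q_i)$, and that those of $E_i\overline{\dd\mu}$ lie in $H^{\max\{1,\rho-1\}}(Q_i)$. The identity $\dd E_i\bar\mu=E_i\overline{\dd\mu}$ expresses the $x_i$-derivative of each remaining component through the latter and first derivatives of the former. That derivative lies in $H^{\rho-1}(Q_i)$, as required. For $\rho\ge2$, all these norms are bounded by $\|\mu\|_{H^\rho(Q)}$.
\end{proof}

\begin{lemma}[No-slip potentials]\label{lem:potential}
For $r\ge1$, the operator $\mathcal D$ maps $Y^{r+1}_{d-2}$ onto $X^r$.
\end{lemma}

\begin{proof}
Call a form on a relatively open set $U\subset\overline\Omega$ of class $Y^\rho$ if its products with smooth cutoffs supported in $U$ belong to $Y_j^\rho$. We prove the following claim by induction on $j$, for all $\rho\ge1$:
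\begin{quote}
If $Z\subset\partial\Omega$ is compact and $\mu$ is a closed $j$-form of class $Y^\rho$ near $Z$, then $\mu=\dd\eta$ near $Z$ with $\eta$ of class $Y^{\rho+1}$. For $j=0$, the conclusion is that $\mu=0$ near $Z$.
\end{quote}
For $j=0$, the function $\mu$ is locally constant and has zero trace.

Let $j\ge1$, and suppose first that $Z$ is a point, taken as the origin. Cut off $\mu$ and apply Lemma~\ref{lem:reflect}. The form $E\bar\mu$ is closed in a small ball, so it equals $\dd g$ there with $g\in H^{\rho+1}$. Take $\eta=T_Qg$.

By compactness, it now suffices to glue primitives $\eta_1,\eta_2$ given near compact sets $Z_1,Z_2$. By induction, $\eta_1-\eta_2=\dd\kappa$ near $Z_1\cap Z_2$, with $\kappa$ of class $Y^{\rho+2}$; for $j=1$ the difference is zero. Let $\chi$ be a cutoff supported in the domain of $\kappa$ and equal to $1$ near $Z_1\cap Z_2$. The primitives $\eta_1$ and $\eta_2+\dd(\chi\kappa)$ agree near $Z_1\cap Z_2$, so they define a primitive near $Z_1\cup Z_2$. This proves the claim.

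Given $u\in X^r$, apply the claim to $*u$ and $Z=\partial\Omega$. With a cutoff $\chi$ equal to $1$ near $\partial\Omega$, the closed form $*u-\dd(\chi\eta)$ has compact support in $\Omega$. By the second part of Lemma~\ref{lem:CM}, it equals $\dd g$ with $g\in Y_{d-2}^{r+1}$. Hence $u=\pm\mathcal D(\chi\eta+g)$.
\end{proof}

\section{Integral Representation of No-Slip Vector Fields via ReLU$^k$ Features}\label{sec:rep}

Applied to a function supported inside $\Omega$, the operators of Lemma~\ref{lem:wall} return that function together with unwanted affine copies. We make the copies small by compressing them into thin layers, along a direction in which the function varies slowly.

\begin{lemma}[Interior functions]\label{lem:interior}
Let $\rho\ge2$, $\varepsilon>0$, and let $K\subset\Omega$ be compact. There are scalar wall operators $T_0,\dots,T_N$ and bounded linear operators $G_0,\dots,G_N$ on $H^\rho(\R^d)$ such that
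\[
\Bigl\|\psi-\sum_{\nu=0}^NT_\nu G_\nu\psi\Bigr\|_{H^\rho(\Omega)}\le\varepsilon\|\psi\|_{H^\rho(\R^d)}\qquad\text{whenever }\supp\psi\subset K.
\]
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $K$, and $\kappa>0$ such that all $\ell_i\ge2\kappa$ on $\supp\chi$. Let $\Delta=\operatorname{diam}\Omega$, let $N$ be large, and put
\[
\omega_\nu=\bigl(\cos\tfrac{\pi\nu}N,\sin\tfrac{\pi\nu}N,0,\dots,0\bigr),\qquad a_\nu=1+\tfrac\nu N,\qquad 1\le\nu\le N.
\]
Partition $\{|\xi|\ge N\}$ into symmetric measurable sets, with $|\xi\cdot\omega_\nu|\le\pi|\xi|/N$ on the $\nu$th set. Let $P_\nu$ be the corresponding Fourier projections, and let $P_0$ be the projection to $\{|\xi|<N\}$. If $\supp\psi\subset K$, then $\psi=\sum_{\nu=0}^N\chi P_\nu\psi$.

\emph{Step 1: the operators for $\nu\ge1$.} Write $\omega=\omega_\nu$. Among the $m+1$ numbers $(\kappa/\Delta)(6m)^{-l}$, $0\le l\le m$, choose $\eta$ such that none of the $m$ slopes $\partial_\omega\ell_i$ lies in $(\eta,6m\eta)$. Let $\mathcal I=\{i:\partial_\omega\ell_i\le\eta\}$. In \eqref{eq:A} take $p_i=ta_\nu\omega$ for $i\in\mathcal I$ and $p_i=-t\omega$ otherwise. Choose $t\in[N,2N]$ so that all $A_\tau$ are invertible, which excludes finitely many values. Then
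\[
A_\tau x=x+t\bigl(a_\nu F_+(x)-F_-(x)\bigr)\omega,\qquad F_+=\sum_{i\in\mathcal I}\tau_i\ell_i,\quad F_-=\sum_{i\notin\mathcal I}\tau_i\ell_i .
\]
Set $T_\nu g=\sum_\tau c_\tau\,g\circ A_\tau$ and $G_\nu=\chi P_\nu$. The term $\tau=0$ of $T_\nu G_\nu\psi$ is $\chi P_\nu\psi$. On $\Omega$, the other terms are supported in
\[
Z_{\nu,\tau}=\{x\in\Omega:A_\tau x\in\supp\chi\}.
\]

\emph{Step 2: location of the copies.} Let $\tau\ne0$ and $x\in Z_{\nu,\tau}$. Write $A_\tau x=x+z\omega$, so that $|z|\le\Delta$.
\begin{itemize}
\item If $z>0$, some $i\in\mathcal I$ has $\tau_i\ne0$, and $\ell_i(x)\ge2\kappa-\Delta\eta\ge\kappa$.
\item If $z<0$, some $i\notin\mathcal I$ has $\tau_i\ne0$, and $\ell_i(x)\ge\ell_i(A_\tau x)\ge2\kappa$.
\item If $z=0$, all $\ell_i(x)\ge2\kappa$.
\end{itemize}
Thus $\max\{F_+(x),F_-(x)\}\ge2\kappa$. Since $|a_\nu F_+(x)-F_-(x)|\le\Delta/N$, for $N\ge\Delta/\kappa$ we get
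\begin{equation}\label{eq:layers}
F_\pm(x)\ge\frac\kappa2,\qquad\Bigl|a_\nu-\frac{F_-(x)}{F_+(x)}\Bigr|\le\frac{2\Delta}{\kappa N}.
\end{equation}
There are at most $6^m$ possible pairs $(F_+,F_-)$, and the $a_\nu$ are $1/N$-separated. By \eqref{eq:layers}, the overlap of the sets $Z_{\nu,\tau}$, $\tau\ne0$, is bounded independently of $N$.

Moreover, if $Z_{\nu,\tau}\ne\emptyset$, then $F_-\not\equiv0$. The choice of $\eta$ gives $\partial_\omega(F_--a_\nu F_+)\ge12m\eta-6m\eta$, and hence, for large $N$,
\begin{equation}\label{eq:det}
|\det DA_\tau|=|1-t\,\partial_\omega(F_--a_\nu F_+)|\gtrsim N .
\end{equation}

\emph{Step 3: size of the copies.} Differentiating $g\circ A_\tau$ in $x_i$ applies an operator $\partial_i+O(N)\partial_\omega$ with constant coefficients to $g$. Take $g=\chi P_\nu\psi$. On the spectrum of $P_\nu\psi$, the symbol of this operator is $O(|\xi|)$. When the operator falls on $\chi$, it costs a factor $O(N)$, which is also $O(|\xi|)$ there. By \eqref{eq:det}, for every integer $l\ge0$,
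\[
\|(\chi P_\nu\psi)\circ A_\tau\|_{H^l(\Omega)}\lesssim N^{-1/2}\|P_\nu\psi\|_{H^l(\R^d)},\qquad\tau\ne0 .
\]
Bounded overlap and orthogonality of the $P_\nu$ now give
\[
\Bigl\|\sum_{\nu=1}^N(T_\nu G_\nu-\chi P_\nu)\psi\Bigr\|_{H^l(\Omega)}\lesssim N^{-1/2}\|\psi\|_{H^l(\R^d)}
\]
for all $\psi\in H^l(\R^d)$. By interpolation the same holds in $H^\rho$. Fix $N$ so that this operator norm is at most $\varepsilon/2$.

\emph{Step 4: low frequencies.} By integrating in $x_1$ and cutting off far from $\Omega$, construct $g\in C_c^\infty(\R^d)$ with $\partial_1^{2m}g=\chi P_0\psi/\prod_i\ell_i^2$ on $\Omega$. It depends linearly on $\psi$, and each of its $C^l$ norms is bounded by a multiple of $\|\psi\|_{L^2}$. Take all $p_i=\delta e_1$ in \eqref{eq:A}. Taylor's formula and \eqref{eq:moments} give
\[
(3\delta^2)^{-m}\sum_\tau c_\tau\,g\circ A_\tau=\chi P_0\psi+O(\delta\|\psi\|_{L^2})\qquad\text{in every }C^l(\overline\Omega).
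\]
For small $\delta$, this defines $T_0$ and $G_0$ with error at most $\varepsilon/2$.
\end{proof}

\begin{theorem}[Finitely many wall operators suffice]\label{thm:generation}
Let $\Omega$ be a simple convex polytope, $\rho\ge2$ and $0\le j\le d$. There are wall operators $T_1,\dots,T_L$ such that every $\mu\in Y_j^\rho$ can be written on $\Omega$ as
\[
\mu=\sum_{\alpha=1}^LT_\alpha g_\alpha,\qquad\sum_{\alpha=1}^L\|g_\alpha\|_{H^\rho(\R^d)}\lesssim\|\mu\|_{H^\rho(\Omega)}.
\]
\end{theorem}

\begin{proof}
Fix a boundary point and affine coordinates centered there, with $\ell_i=x_i$ for $i\le q$ and $\ell_i(0)>0$ for $i>q$. Take $p_i=-e_i$ for $i\le q$ and $p_i=\delta\mathbf 1$ for $i>q$, where $\mathbf 1=(1,\dots,1)$. Then
\[
A_\tau x=D_\tau x+\delta\lambda_\tau(x)\mathbf 1,\qquad\lambda_\tau=\sum_{i>q}\tau_i\ell_i,
\]
with an invertible diagonal matrix $D_\tau$. For small $\delta>0$, all $A_\tau$ are invertible and $T=\sum_\tau c_\tau A_\tau^*$ is a wall operator.

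The terms with $\lambda_\tau\equiv0$ add up to $T_Q$. For the other terms $\lambda_\tau(0)>0$, so $A_\tau^{-1}(0)$ is a small nonzero multiple of $D_\tau^{-1}\mathbf 1$. It has no zero coordinate and hence is not on $\partial\Omega$. If $\mu\in Y_j^\rho$ is supported close enough to $0$, these other terms of $TE\bar\mu$ therefore vanish near $\partial\Omega$. By Lemma~\ref{lem:reflect}, $\mu-TE\bar\mu$ is then supported in a fixed compact subset of $\Omega$.

A finite partition of unity along $\partial\Omega$ now gives a decomposition $\mu=\sum_\alpha T_\alpha G_\alpha\mu+\mu_K$ of every $\mu\in Y_j^\rho$. The $G_\alpha$ are bounded and linear, $\mu_K$ is supported in a fixed compact set $K\subset\Omega$, and $\|\mu_K\|_{H^\rho(\R^d)}\le C\|\mu\|_{H^\rho(\Omega)}$. Apply Lemma~\ref{lem:interior} to the components of $\mu_K$ with $\varepsilon=1/(2C)$. For the enlarged finite family of operators,
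\[
\Bigl\|I-\sum_\alpha T_\alpha G_\alpha\Bigr\|_{Y_j^\rho\to Y_j^\rho}\le\frac12 .
\]
Thus $\sum_\alpha T_\alpha G_\alpha$ is invertible on $Y_j^\rho$, and the theorem follows.
\end{proof}

For $r\ge1$, take these operators with $j=d-2$ and $\rho=r+1$, and define the \emph{no-slip features}
\begin{equation}\label{eq:features}
\Phi^\alpha_{\theta,ij}=\mathcal D\,T_\alpha\bigl[\sigma_k(\theta\cdot\tilde x)\,{*}(\dd x_i\wedge\dd x_j)\bigr],\qquad 1\le\alpha\le L,\quad 1\le i<j\le d .
\end{equation}
Each is a divergence-free network of bounded width that vanishes on $\partial\Omega$.

\begin{theorem}[Integral representation of $X^{r_*}$]\label{thm:rep}
Let $\Omega$ be a simple convex polytope and $r=r_*$. A field $u$ belongs to $X^r$ if and only if
\[
u(x)=\int_{\mathbb S^d}\sum_{\alpha=1}^L\sum_{i<j}\Phi^\alpha_{\theta,ij}(x)\,\psi^\alpha_{ij}(\theta)\,d\theta\qquad\text{with }\psi^\alpha_{ij}\in L^2(\mathbb S^d).
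\]
Moreover, $\|u\|_{H^r(\Omega)}\simeq\inf\bigl(\sum\|\psi^\alpha_{ij}\|^2_{L^2(\mathbb S^d)}\bigr)^{1/2}$, where the infimum runs over all such representations.
\end{theorem}

\begin{proof}
Let $B$ be a ball containing the images of $\overline\Omega$ under all affine maps in $T_1,\dots,T_L$. The map from the densities to $u$ is the composition of three bounded surjections, given by Theorem~\ref{thm:LMX}(i), Theorem~\ref{thm:generation} and Lemma~\ref{lem:potential}. The open mapping theorem gives the equivalence of norms.
\end{proof}

Both constraints hold feature by feature in this representation. Any choice of finitely many $\theta$ therefore gives a conforming trial space, and the outer coefficients remain unconstrained.

\section{No-Slip Finite Neuron Spaces and Optimal Error Rates}\label{sec:rates}

\subsection{No-slip finite neuron spaces}

\begin{definition}
Given $r\ge1$ and a quasi-uniform set $\Theta^*\subset\mathbb S^d$ with $n$ points, let $W_n^k$ be the span of the features \eqref{eq:features} with $\theta\in\Theta^*$.
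\end{definition}

If $T_1,\dots,T_L$ involve $C_0$ affine maps in total, then $W^k_n\subset V_0^k(\Theta_n)$ for a set $\Theta_n$ of at most $C_0n$ points. It is a union of $C_0$ normalized linear images of $\Theta^*$, and $C_0$ depends only on $\Omega$ and $r$.

\subsection{Convergence analysis}

\begin{theorem}[Optimal rates with exact no-slip]\label{thm:rates}
Let $\Omega$ be a simple convex polytope, $1\le r\le r_*$ and $0\le s\le\min\{k-1,r\}$. Then
\[
\inf_{u_n\in W_n^k}\|u-u_n\|_{H^s(\Omega)}\lesssim n^{-\frac{r-s}d}\|u\|_{H^r(\Omega)}\qquad\text{for all }u\in X^r .
\]
No linear spaces of dimension $O(n)$ achieve a better order on the unit ball of $X^r$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:potential}, the open mapping theorem and Theorem~\ref{thm:generation}, we have $u=\sum_\alpha\mathcal DT_\alpha g_\alpha$ with $\|g_\alpha\|_{H^{r+1}}\lesssim\|u\|_{H^r}$. Let $B$ be a ball containing the images of $\overline\Omega$ under the affine maps involved. Theorem~\ref{thm:LMX}(ii) gives forms $g_{\alpha,n}$ with components in $L^k(\Theta^*)$ and
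\[
\|g_\alpha-g_{\alpha,n}\|_{H^{s+1}(B)}\lesssim n^{-(r-s)/d}\|u\|_{H^r(\Omega)}.
\]
Take $u_n=\sum_\alpha\mathcal DT_\alpha g_{\alpha,n}\in W_n^k$. The estimate follows because $\mathcal DT_\alpha:H^{s+1}(B)\to H^s(\Omega)$ is bounded.

Optimality is the usual width argument. Given a space of dimension at most $Cn$, place more than $Cn$ disjoint copies of a smooth divergence-free bump in $\Omega$, at scale $h\simeq n^{-1/d}$. On their span, $\|v\|_{H^t}\simeq h^{-t}\|v\|_{L^2}$ for integers $t\ge0$, and hence for real $t\ge0$ by logarithmic convexity. This span contains a nonzero field that is $H^s$-orthogonal to the given space. Its approximation error is $\|v\|_{H^s}\simeq h^{r-s}\|v\|_{H^r}$.
\end{proof}

\begin{remark}[Scalar problems]
The spaces $Y^\rho_d$ and $Y_0^\rho$ are $H^\rho\cap H^1_0$ and $H^\rho\cap H^2_0$. For $2\le\rho\le r_*+1$, the same proof therefore gives the rates of Theorem~\ref{thm:LMX}(ii) with exact Dirichlet or clamped boundary conditions. Since Theorem~\ref{thm:generation} does not involve the activation, it also transfers Sobolev rates known for other $C^1$ activations.
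\end{remark}

\section{Curved Walls and Saturated Error Rates}\label{sec:curved}

\subsection{Rigidity in three and more dimensions}

Using $\sigma_{k-1}(t)+(-1)^{k-1}\sigma_{k-1}(-t)=t^{k-1}$, write a field $v\in V^k(\Theta)$ on $\overline\Omega$ as
\begin{equation}\label{eq:reduced}
v=p+\sum_{H\in\mathcal H}\sigma_{k-1}(\ell_H)\,a_H .
\end{equation}
Here $p$ is a polynomial of degree at most $k-1$, the hyperplanes $H=\{\ell_H=0\}$ are distinct and meet $\Omega$, and $a_H\ne0$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $d\ge3$, and let $\Omega$ be convex with $C^\infty$ boundary. For every $\Theta$, the space $V_0^k(\Theta)$ consists of polynomials of degree at most $k-1$.
\end{theorem}

\begin{proof}
Let $v\in V_0^k(\Theta)$ and suppose that $H\in\mathcal H$. By convexity, $H$ meets $\partial\Omega$ transversally. Every point of $H\cap\partial\Omega$ lies on a second hyperplane of $\mathcal H$. Otherwise, along a smooth boundary curve crossing $H$ transversally at that point, exactly one term of \eqref{eq:reduced} would be nonsmooth, although $v=0$ on the curve.

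The boundary of the smooth convex body $H\cap\Omega$ is thus covered by finitely many hyperplanes of $H$. By Baire's theorem, its unit normal takes finitely many values on a dense set. This boundary is connected because $d-1\ge2$, so the normal is constant by continuity. That is impossible for a bounded body. Hence $\mathcal H$ is empty.
\end{proof}

\begin{remark}
The first paragraph of the proof also applies inside the facets of a polytope. For almost every $\Theta$, the space $V_0^k(\Theta)$ therefore contains only polynomials there too. The alignment of the parameters in Theorem~\ref{thm:rates} cannot be replaced by quasi-uniformity or by uniform random sampling.
\end{remark}

\subsection{Exact orders in the plane}

Now let $\Omega\subset\R^2$ be convex with $C^\infty$ boundary of positive curvature. Let $\mathcal P_0$ be the space of divergence-free polynomial fields of degree at most $k-1$ that vanish on $\partial\Omega$. It is trivial unless $\partial\Omega$ lies on an algebraic curve.

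\begin{theorem}[Saturation]\label{thm:plane}
Let $u\in X^1\cap C^\infty(\overline\Omega)$ and $s\in\{0,1\}$.
\begin{enumerate}
\item[(i)] If no $p\in\mathcal P_0$ satisfies $\partial_\nn p\equiv\partial_\nn u$ on $\partial\Omega$, then $E_n(u)_s\gtrsim n^{-(3-2s)}$.
\item[(ii)] For every $\lambda<\frac{2k+1-2s}4$ there are sets $\Theta_n$ of at most $n$ points, independent of $u$, such that
\[
\inf_{v\in V_0^k(\Theta_n)}\|u-v\|_{H^s(\Omega)}\lesssim n^{-\min\{3-2s,\,\lambda\}}.
\]
\end{enumerate}
The constants may depend on $u$. Under the hypothesis of (i), it follows that $E_n(u)_1\simeq n^{-1}$ for all $k\ge3$ and $E_n(u)_0\simeq n^{-3}$ for all $k\ge6$.
\end{theorem}

\begin{proof}[Proof of (i)]
Let $v\in V_0^k(\Theta)$ with $\#\Theta\le n$. The lines in \eqref{eq:reduced} cut $\partial\Omega$ into arcs at no more than $2n$ points. Each $\ell_H$ has one sign on each arc, so $v$ is a polynomial on the convex hull of the arc, which we call its cap.

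The polynomials of adjacent caps differ by a homogeneous polynomial of degree $k-1$ centered at their common point. Both vanish to infinite order along $\partial\Omega$ at that point. In tangent and normal coordinates, however, the monomials $x^{k-1-i}y^i$ vanish along $\partial\Omega$ to the distinct finite orders $k-1+i$. The difference is therefore zero. Thus $v$ equals one polynomial $p\in\mathcal P_0$ on all caps.

The functions $\partial_\nn(u-p)$, $p\in\mathcal P_0$, form a finite-dimensional affine space that does not contain $0$. Their maximum norms are bounded below and control their Lipschitz constants. Hence $|\partial_\nn(u-p)|\ge c$ on some arc of length $c$, with $c>0$ independent of $p$. Divide this arc into $4n$ pieces of length $h=c/(4n)$. At least $2n$ pieces have no cut point in their interior, and $v=p$ on their caps.

Such a cap $\omega$ has area $\simeq h^3$. After tangent and normal coordinates at an endpoint are divided by $h$ and $h^2$, it has bounded diameter and inradius bounded below. Let $\pi$ be the quadratic Taylor polynomial of $u$ at that endpoint. Equivalence of norms for polynomials on the rescaled cap, and Taylor's theorem, give
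\[
\|\pi-p\|_{H^s(\omega)}\gtrsim h^{2-2s}|\omega|^{1/2},\qquad\|u-\pi\|_{H^s(\omega)}\lesssim h^{3-s}|\omega|^{1/2}.
\]
For large $n$, summation over the $2n$ caps yields $\|u-v\|_{H^s(\Omega)}^2\gtrsim nh^{7-4s}\simeq n^{-(6-4s)}$. Since $E_n$ is nonincreasing, the bound holds for all $n$.
\end{proof}

A no-slip network thus acts only inside an inscribed polygon, up to an element of $\mathcal P_0$. For the upper bound, we place neurons on chords so that their kinks cancel at shared endpoints. This cancellation is the conformality condition of bivariate spline theory \cite{CW}. The correction in Step 3 below is a quantitative form of the rigidity of complete graphs in that theory \cite{Whi}. The smoothing of the Radon transform, used in Step 2, was applied to ReLU$^k$ approximation in \cite{MSX}.

\subsection{Networks on chords}

Let $f\in C^\infty(\R)$ satisfy
\begin{equation}\label{eq:f}
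\inf f''>0,\qquad\sup|f^{(l)}|<\infty\quad(l\ge2),
\end{equation}
and put $U=\{y>f(x)\}$. Write the line through $(\alpha,f(\alpha))$ and $(\beta,f(\beta))$ as $y=ax+b$, and set $\Lambda_{\alpha\beta}=ax+b-y$. In terms of divided differences, $a=f[\alpha,\beta]$ and $b=f(\alpha)-a\alpha$. The pairs $\alpha<\beta$ parametrize the nonvertical lines meeting $U$, with Jacobian
\[
J=\frac{\partial(a,b)}{\partial(\alpha,\beta)}=(\beta-\alpha)\,f[\alpha,\alpha,\beta]\,f[\alpha,\beta,\beta]=(a-f'(\alpha))\,\partial_\beta a .
\]

\begin{lemma}\label{lem:chords}
Let $0<\varepsilon<\frac12$. There are an integer $N=N(k,\varepsilon)$ and an exponent $C=C(k)$ with the following property. Suppose that $f(0)=f'(0)=0$, that $\phi=\partial_y^Ng$ with $g\in C_c^\infty(U)$, and that $M\ge1$ and $R=M^\varepsilon$. Then there is a network
\[
\phi_M=\sum_{\alpha<\beta}c_{\alpha\beta}\,\sigma_k(\Lambda_{\alpha\beta}),\qquad\alpha,\beta\in M^{-1}\mathbb Z\cap[-2R,2R],
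\]
which vanishes together with its gradient on $\partial U$ and satisfies
\[
\|\phi-\phi_M\|_{H^{s+1}(U)}\lesssim R^CM^{-(k+\frac12-s)},\qquad s=0,1 .
\]
The constant depends only on $k$, $\varepsilon$, the bounds in \eqref{eq:f}, and bounds for the support and derivatives of $g$.
\end{lemma}

\begin{proof}
Exponents denoted by $C$ depend only on $k$. For bounded $M$ take $\phi_M=0$. For large $M$, the part $W$ of $U$ below the chord over $[-2R,2R]$ contains $\supp g$. All the neurons vanish on $U\setminus W$, so it suffices to work on $W$, which has diameter $O(R^2)$.

\emph{Step 1: an integral over chords.} Fourier inversion with $\xi=(-at,t)$ gives
\[
\phi(x,y)=\int_\R H(a,y-ax)\,da,\qquad H(a,b)=\frac1{4\pi^2}\int_\R\hat g(-at,t)(it)^N|t|e^{itb}\,dt .
\]
Rescaling $t$ by $(1+a^2)^{1/2}$ and integrating by parts $N$ times shows that $H$ and all its derivatives are $O((1+|a|+|b|)^{-N})$. Take $N>k+3$ and put $\Gamma=(-1)^{k+1}\partial_b^{k+1}H/k!$. Taylor's formula from $b=+\infty$ gives
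\begin{equation}\label{eq:chordint}
\phi=\iint_{\R^2}\Gamma\,\sigma_k(ax+b-y)\,da\,db=\iint_{\alpha<\beta}\Gamma J\,\sigma_k(\Lambda_{\alpha\beta})\,d\alpha\,d\beta\qquad\text{on }U,
\end{equation}
because lines that miss $U$ contribute nothing there.

For $0\le i\le k+1$, the integral $\int a^i\Gamma(a,y-ax)\,da$ is a constant multiple of $\partial_x^i\partial_y^{k+1-i}\phi(x,y)$. It vanishes on $\partial U$. Hence, for every $\alpha$, we have the polynomial identity
\begin{equation}\label{eq:balance}
\int_\R\Gamma J\Lambda_{\alpha\beta}^k\,d\beta=\int_\R\Gamma(a,f(\alpha)-a\alpha)\,(a-f'(\alpha))\,\bigl(a(x-\alpha)-y+f(\alpha)\bigr)^k\,da=0 .
\end{equation}

Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. Define the antisymmetric weight
\[
w(\alpha,\beta)=\chi(\alpha/R)\,\chi(\beta/R)\,\Gamma J .
\]
If $|\alpha|\ge R$ or $|\beta|\ge R$, then $|a|+|b|\gtrsim R$, since $f$ grows quadratically. Replacing $\Gamma J$ by $w$ therefore changes \eqref{eq:chordint} by $O(R^{C-N})$ in $H^2(W)$. Likewise, \eqref{eq:balance} shows that the coefficients of $\int w\Lambda^k_{\alpha\beta}\,d\beta$ are $O(R^{C-N})$.

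\emph{Step 2: quadrature.} Start with the trapezoidal coefficients $c_{\alpha\beta}=M^{-2}w(\alpha,\beta)$. A derivative of $\sigma_k(\Lambda_{\alpha\beta})$ of order at most $s+1$ is a multiple of $a^i\sigma_q(\Lambda_{\alpha\beta})$ with $i\le2$ and $k-s-1\le q\le k$. To estimate its quadrature error in $L^2(W)$, test against $\varphi$ with $\|\varphi\|_{L^2(W)}=1$, extended by zero. The result is the trapezoidal error of
\[
G=\mathbf 1_{\alpha<\beta}\,a^iwF,\qquad F(a,b)=\int_W\varphi(x,y)\,\sigma_q(ax+b-y)\,dx\,dy .
\]
The derivatives of $F$ of order $q+1$ are the line integrals $q!\int x^l\varphi(x,ax+b)\,dx$. The planar Radon transform maps $L^2$ functions supported in a disc boundedly into $H^{1/2}$ of the space of lines \cite[Section II.5]{Nat}. By scaling, the $H^{q+3/2}$ norm of $F$ on the relevant region $|a|+|b|\lesssim R^2$ is $O(R^C)$.

We claim that $\|G\|_{H^{q+3/2}(\R^2)}\lesssim R^C$. Replace $b$ by the depth $z=\max_x(ax+b-f(x))$, and cut off $F$ outside the relevant region. Then $F=0$ for $z\le0$, and $z\simeq(\beta-\alpha)^2\simeq J^2$ on chords. Consider the map $F\mapsto G$ on functions in $C_c^\infty(\{z>0\})$, and let $l\le k+2$ be an integer. A derivative of $G$ of order at most $l$ is a sum of terms
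\[
J\,\partial^\gamma F\quad(|\gamma|\le l)\qquad\text{and}\qquad\partial^\gamma F\quad(|\gamma|\le l-1)
\]
with coefficients $O(R^C)$. Since $d\alpha\,d\beta=J^{-1}da\,dz$, terms of the first kind have $L^2$ norm $O(R^C\|F\|_{H^l})$. So do terms of the second kind, because $z^{-1/2}$ is locally integrable and $H^1\subset L^\infty$ in the variable $z$. Density and interpolation between Sobolev spaces of functions supported in a half-plane prove the claim.

Finally, $q+\frac32>1$ and $\supp G\subset[-2R,2R]^2$. Expand $G$ in a Fourier series on a square of side $\simeq R$ compatible with the grid. The Cauchy--Schwarz inequality bounds the trapezoidal error by a constant times
\[
RM^{-q-3/2}\|G\|_{H^{q+3/2}}\lesssim R^CM^{-(k+1/2-s)}.
\]

\emph{Step 3: exact boundary values.} Extend the coefficients antisymmetrically. Near each open arc of $\partial U$ between consecutive nodes, the network is a polynomial. This polynomial is zero to the left of the first node, and at the node $\alpha$ it jumps by
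\[
\varrho_\alpha=\sum_\beta c_{\alpha\beta}\Lambda_{\alpha\beta}^k .
\]
As the network is $C^1$, it suffices to make all $\varrho_\alpha$ zero.

For the trapezoidal coefficients, $M\varrho_\alpha$ is a trapezoidal sum for $\int w\Lambda_{\alpha\beta}^k\,d\beta$. The $l$th $\beta$-derivative of the integrand is $O(R^{C+l})$. By Step 1, the coefficients of $\varrho_\alpha$ are thus bounded by
\[
\delta=O\bigl(R^{C-N}+R^C(R/M)^l\bigr)\qquad\text{for every }l .
\]
The polynomial $\varrho_\alpha$ is homogeneous of degree $k$ about $(\alpha,f(\alpha))$. Any $k+1$ of the $\Lambda_{\alpha\beta}^k$ form a basis of these polynomials. The associated Vandermonde matrix has inverse of size $O(M^C)$, because the slopes are $O(R)$ and their separation is $\gtrsim1/M$.

Choose $k+2$ nodes as anchors. At every other node $\alpha$, cancel $\varrho_\alpha$ by changing the coefficients of the chords from $\alpha$ to $k+1$ anchors. At each anchor, expand the resulting jump as $\varrho_\alpha=\sum_\beta\kappa_{\alpha\beta}\Lambda^k_{\alpha\beta}$ over the other anchors. Antisymmetry of the coefficients gives $\sum_\alpha\varrho_\alpha=0$, that is,
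\[
\sum_{\alpha<\beta}(\kappa_{\alpha\beta}+\kappa_{\beta\alpha})\Lambda_{\alpha\beta}^k=0 .
\]
These powers are linearly independent. Indeed, the polar form of $\Lambda^k$ at $k$ points is the product of the values of $\Lambda$ at those points. At the boundary points over the $k$ anchors other than $\alpha$ and $\beta$, this product is nonzero only for $\Lambda=\Lambda_{\alpha\beta}$. Hence $\kappa$ is antisymmetric, and subtracting it from the coefficients removes the remaining jumps.

All these changes together have size $O(M^C\delta)$ in $H^2(W)$. For $N$ and $l$ large enough, both this quantity and the truncation error of Step 1 are $O(M^{-k-1})$.
\end{proof}

\subsection{Convergence analysis}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(ii)]
Write $u=\mathcal D\psi$, where $\psi\in C^\infty(\overline\Omega)$ vanishes together with its gradient on $\partial\Omega$. We approximate $\psi$ in $H^{s+1}$ by scalar networks with the same boundary conditions. Fix a small $\varepsilon$, and take $N$ from Lemma~\ref{lem:chords}.

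\emph{Step 1: projective charts.} Given $P\in\partial\Omega$, choose Euclidean coordinates with $P=0$ and $\Omega\subset\{x_2>0\}$. Put
\[
(x,y)=(x_1/x_2,\,1/x_2),\qquad\phi^P(x,y)=y^k\phi(x/y,1/y).
\]
This transformation and its inverse take neurons to neurons and preserve the boundary conditions. The domain becomes $\{y>f(x)\}$, and $f''>0$ because projective maps preserve nonvanishing curvature. Near $P$ the boundary is $x_2=x_1^2\kappa(x_1)$ with $\kappa(0)>0$. Thus $f(x)=x^2\kappa(x_1)$ for large $|x|$, where $x_1$ is a smooth function of $1/x=x_1\kappa(x_1)$. It follows that $f$ satisfies \eqref{eq:f}.

\emph{Step 2: boundary atoms.} By a fixed partition of unity, split $\psi$ into two pieces, each vanishing near some point $P\in\partial\Omega$. In the chart at $P$, such a piece has bounded support. Let $z=y-f(x)$. Integrating $N$ times in $y$ from the boundary writes the piece as $\partial_y^N(z^{N+2}G)$, where $G$ is smooth up to the boundary and has bounded support in $x$.

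Choose $\eta\in C_c^\infty(\frac14,4)$ and $\zeta\in C_c^\infty(-1,1)$ with $\sum_{j\ge0}\eta(4^jz)=1$ for $0<z\le1$ and $\sum_{\nu\in\mathbb Z}\zeta(x-\nu)=1$. Define the atoms
\[
\phi_{j\nu}=\partial_y^N\bigl[z^{N+2}G\,\eta(4^jz)\,\zeta(2^jx-\nu)\bigr].
\]
At level $j$, only $O(2^j)$ indices $\nu$ occur, in a range independent of $u$. Put $x_\nu=2^{-j}\nu$ and rescale by
\begin{equation}\label{eq:rescale}
x=x_\nu+2^{-j}x',\qquad y=f(x_\nu)+2^{-j}f'(x_\nu)x'+4^{-j}y' .
\end{equation}
The rescaled boundaries satisfy \eqref{eq:f} uniformly and are tangent to the $x'$-axis at $0$. Moreover $\phi_{j\nu}=4^{-2j}\partial_{y'}^Ng_{j\nu}$, where the $g_{j\nu}$ are compactly supported in the open domain and have uniformly bounded supports and derivatives.

\emph{Step 3: the interior remainder.} The difference between $\psi$ and the sum of all atoms lies in $C_c^\infty(\Omega)$. Extend it to a function $\Psi$, homogeneous of degree $k$, on the cone over $\Omega\times\{1\}$ in $\R^3$. Choose three boundary points $P_i$, and let $X_1,X_2,X_3$ be the coordinates in the basis $\tilde P_1,\tilde P_2,\tilde P_3$. For $F$ homogeneous of degree $l\ge0$, Euler's identity reads
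\[
F=\frac1{l+3}\sum_{i=1}^3\partial_{X_i}(X_iF).
\]
Applying it $3N$ times gives $\Psi=\sum_i\partial_{X_i}^NG_i$, with $G_i$ smooth, homogeneous of degree $k+N$, and supported in $\supp\Psi$.

In the coordinates of Step 1, $\phi^P(x,y)$ is the value at $(x,1,y)$ of the homogeneous extension of $\phi$, and $\tilde P=(0,0,1)$. So $\partial_{X_i}$ becomes $\partial_y$ in the chart at $P_i$. After \eqref{eq:rescale} with $j=\nu=0$, Lemma~\ref{lem:chords} applies to each of the three terms. We count them as atoms of level $0$.

\emph{Step 4: summation.} Apply Lemma~\ref{lem:chords} to all atoms of level $j$, with parameters $M_j$ and $R_j=M_j^\varepsilon$. This uses $O(2^jR_j^2M_j^2)$ neurons, whose parameters do not depend on $u$. Restoring the amplitude and undoing \eqref{eq:rescale} multiplies each $H^{s+1}$ error by at most a constant times
\[
4^{-2j}\cdot4^{j(s+1)}\cdot8^{-j/2}=2^{-j(7/2-2s)}.
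\]
The errors are supported where $|x-x_\nu|\lesssim2^{-j}R_j$, so their overlap is $O(R_j)$. On their supports $1\lesssim y\lesssim R_j^2$, so returning from the chart to $\Omega$ costs a factor $O(R_j^C)$. The error of level $j$ in $H^{s+1}(\Omega)$ is therefore
\[
O\bigl(2^{-j(3-2s)}R_j^CM_j^{-(k+1/2-s)}\bigr),
\]
with $C$ depending only on $k$. By the same computation, omitting level $j$ altogether costs $O(2^{-j(3-2s)})$.

Keep the levels $j\le j_*$ and take $M_j=2^{(1-2\varepsilon)(j_*-j)/2}$. The number of neurons is at most a constant times
\[
\sum_{j\le j_*}2^j\,2^{(1-\varepsilon)(j_*-j)}\lesssim2^{j_*}.
\]
Put $\lambda_\varepsilon=\frac12(1-2\varepsilon)(k+\frac12-s-C\varepsilon)$. Choose $\varepsilon$ so small that $\lambda_\varepsilon\ge\lambda$ and $\lambda_\varepsilon\ne3-2s$. The total error is at most a constant times
\[
2^{-j_*(3-2s)}+\sum_{j\le j_*}2^{-j(3-2s)}\,2^{-(j_*-j)\lambda_\varepsilon}\lesssim2^{-j_*\min\{3-2s,\,\lambda\}}.
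\]
Taking $2^{j_*}\simeq n$ and applying $\mathcal D$ completes the proof.
\end{proof}

\section{Methods}\label{sec:methods}

Consider the Stokes problem $-\nu\Delta u+\nabla p=f$ with $u\in X^1$, viscosity $\nu>0$ and $f\in H^{-1}(\Omega,\R^d)$. Let $V_n=W_n^k$ on a simple convex polytope. On a planar domain as in Theorem~\ref{thm:plane}, let $k\ge3$ and $V_n=V_0^k(\Theta_n)$, with $s=\lambda=1$. Define $u_n\in V_n$ by
\begin{equation}\label{eq:galerkin}
\nu\int_\Omega\nabla u_n:\nabla v=\langle f,v\rangle\qquad\text{for all }v\in V_n .
\end{equation}

\begin{corollary}[Pressure-robust convergence]
The velocity $u_n$ is unchanged when $f$ is replaced by $f+\nabla q$ with $q\in L^2(\Omega)$. On a simple convex polytope, if $u\in H^r$ with $1\le r\le r_*$, then
\[
\|u-u_n\|_{H^1(\Omega)}\lesssim n^{-(r-1)/d}\|u\|_{H^r(\Omega)},
\]
with a constant independent of $\nu$ and $p$. In the curved planar case, $\|u-u_n\|_{H^1(\Omega)}=O(n^{-1})$ for smooth $u$.
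\end{corollary}

\begin{proof}
Since $V_n\subset X^1$, we have $\langle\nabla q,v\rangle=0$ for $v\in V_n$. Hence $u_n$ is the orthogonal projection of $u$ onto $V_n$ in the Dirichlet inner product. Apply Poincar\'e's inequality and Theorems~\ref{thm:rates} and~\ref{thm:plane}.
\end{proof}

Problem \eqref{eq:galerkin} contains no boundary integral and no penalty parameter. In a penalized formulation over $V^k(\Theta)$, a gradient force still acts on the velocity through the last term of \eqref{eq:parts}.

\section{Conclusion}

The cost of an exact no-slip condition for shallow divergence-free networks depends on how kinks can cancel on the wall. On a simple convex polytope, a fixed finite family of affine substitutions cancels them, and the optimal rates survive. On a positively curved planar wall they cancel only at shared endpoints of chords, and the energy error saturates at order $n^{-1}$. On a smooth convex wall in higher dimensions, complete cancellation is impossible.

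Non-simple polytopes and nonconvex domains are not covered here. We have also not optimized the number of affine maps, which in our construction is at least exponential in the number of facets, or tested the spaces numerically.

\begin{thebibliography}{99}

\bibitem{CW} C.~K. Chui and R.~H. Wang. On smooth multivariate spline functions. \emph{Math. Comp.} 41 (1983), 131--142.

\bibitem{CM} M.~Costabel and A.~McIntosh. On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. \emph{Math. Z.} 265 (2010), 297--320.

\bibitem{GN} J.~Guzm\'an and M.~Neilan. Conforming and divergence-free Stokes elements on general triangular meshes. \emph{Math. Comp.} 83 (2014), 15--36.

\bibitem{HLT} J.~He, X.~Liu and Z.~Tian. Divergence-free linearized neural networks: integral representation and optimal approximation rates. arXiv:2603.28638.

\bibitem{Hes} M.~R. Hestenes. Extension of the range of a differentiable function. \emph{Duke Math. J.} 8 (1941), 183--192.

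\bibitem{HWX} K.~Hu, J.~Wang and J.~Xu. ReLU$^k$ neural de Rham complexes. arXiv:2607.22478.

\bibitem{JLMNR} V.~John, A.~Linke, C.~Merdon, M.~Neilan and L.~G. Rebholz. On the divergence constraint in mixed finite element methods for incompressible flows. \emph{SIAM Rev.} 59 (2017), 492--544.

\bibitem{LLF} I.~E. Lagaris, A.~Likas and D.~I. Fotiadis. Artificial neural networks for solving ordinary and partial differential equations. \emph{IEEE Trans. Neural Netw.} 9 (1998), 987--1000.

\bibitem{LMX} X.~Liu, T.~Mao and J.~Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

\bibitem{MSX} T.~Mao, J.~W. Siegel and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

\bibitem{MZ} J.~M\"uller and M.~Zeinhofer. Error estimates for the deep Ritz method with boundary penalty. arXiv:2103.01007.

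\bibitem{Nat} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. SIAM, 2001.

\bibitem{SB} G.~Strang and A.~E. Berger. The change in solution due to change in domain. \emph{Proc. Sympos. Pure Math.} 23 (1973), 199--205.

\bibitem{SS} N.~Sukumar and A.~Srivastava. Exact imposition of boundary conditions with distance functions in physics-informed deep neural networks. \emph{Comput. Methods Appl. Mech. Engrg.} 389 (2022), 114333.

\bibitem{TFZZ} N.~Tepakbong, J.~Fan, X.~Zhou and D.-X. Zhou. $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems. arXiv:2607.19167.

\bibitem{Whi} W.~Whiteley. Some matroids from discrete applied geometry. \emph{Contemp. Math.} 197 (1996), 171--311.

\bibitem{YS} J.-Q. Yang and L.~Shi. Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints. arXiv:2610.36854.

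\end{thebibliography}

\end{document}
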